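# Learning Curves for Axis-Aligned Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

*Axis-aligned splitting* is often credited with the success of tree ensembles. The *Neural Tangent Kernel* (NTK) of axis-aligned soft trees is known in closed form, but the effect of the constraint on test error has remained unknown. We determine the test error of the infinite ensemble, up to a factor $N^{o(1)}$, jointly in the sample size $N$, the hardness of the splits, and the training time. For every target that is a hard axis-aligned ensemble with interactions of order $q\ge2$, the best squared error is $N^{-q/(3q-1)+o(1)}$. The exponent always exceeds $1/3$. Oblique soft trees of any depth attain only $N^{-1/(F+1)}$ on the same target, where $F$ is the number of features. Moreover, on every target that is no smoother than a jump, including oblique hard trees, sufficiently deep axis-aligned ensembles have at least the exponent of oblique ones. Finally, we prove that the usual parameterization of the splits loses a polynomial factor: moving the hardness from the decision function into the initialization raises the exponent to exactly $1/2$.

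## 1. Introduction

Ensembles of decision trees are a standard choice for tabular data. Each of their splits reads a single feature, and experiments by Grinsztajn et al. (2022) indicate that this lack of rotational invariance, together with the ability to fit irregular functions, accounts for much of their advantage. *Soft trees* replace each split by a smooth function, so that splits and leaves can be trained together by gradient descent (Popov et al., 2020).

Kanoh & Sugiyama (2022; 2023) computed the NTK (Jacot et al., 2018) of oblique soft tree ensembles. Kanoh & Sugiyama (2024) did the same under the axis-aligned constraint, in order to learn what the constraint contributes. Their kernels describe the training trajectory, but their comparison of generalization was empirical and its outcome depended on the dataset. One obstacle to a theoretical comparison is that soft trees resemble hard trees only for large hardness $\alpha$, and the NTK diverges as $\alpha\to\infty$. Learning curves for a fixed kernel (Caponnetto & De Vito, 2007; Li et al., 2024) therefore do not answer the question.

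Exponents that do not depend on the dimension are known for other tree-based estimators. The closest results are those of Schuler et al. (2024) and McCartan & Huang (2026), who study ridge regression on hard trees with *frozen* splits. Their bounds concern targets with square-integrable mixed derivatives (Lin, 2000), which under a continuous input distribution excludes trees themselves. Least squares under a variation constraint covers tree targets and attains $N^{-2/3}$ up to logarithms (Fang et al., 2021; Ki & Guntuboyina, 2026), but this says nothing about gradient training of soft trees. On the oblique side, Kumar (2026) studies the norm that a shallow network needs to represent a tree.

In this paper, we analyze the kernels of Kanoh & Sugiyama as they are, with trained splits. We prove matching upper and lower bounds for each individual target. We make three contributions.

- **The learning curve of axis-aligned trees.**

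  We find the test error over the whole polynomial range of hardness and training time (Theorem 3.1). Error $\epsilon$ takes about $\epsilon^{-(3-1/q)}$ samples, which is fewer than $\epsilon^{-3}$ even if all features interact.

- **An exact comparison with oblique trees.**

  We determine the exponent of oblique ensembles for every target of smoothness at most $1/2$, and show that axis-aligned ensembles match or exceed it (Theorem 3.2). On every nonconstant hard tree ensemble, the oblique exponent is $1/(F+1)$ (Corollary 3.3).

- **The price of training the splits.**

  The gradient of the splits creates a polynomial excess of variance. A reparameterization that leaves the initial model unchanged removes it (Proposition 4.1).

## 2. Preliminaries

We recall the model and its kernel from Kanoh & Sugiyama (2023; 2024).

### 2.1. Soft Tree Ensembles

An internal node sends an input $x\in[0,1]^F$ to the left with probability $\sigma(w^\top x+\beta b)$, where
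$$\sigma(c)=\tfrac12+\tfrac12\operatorname{erf}(\alpha c).$$
We call $\alpha\ge1$ the *hardness*. The numbers $F\ge2$ and $\beta>0$ are fixed. A tree returns its expected leaf value, and an ensemble of $M$ trees returns the sum of their outputs divided by $\sqrt M$. Leaf values and biases start as independent standard Gaussians. There are three treatments of $w$.

- **Oblique:** all entries start as standard Gaussians and are trained.
- **AAA** (always axis-aligned): only the entry of one preassigned feature is drawn and trained. The others stay at zero.
- **AAI** (axis-aligned at initialization): the start is as in AAA, and all entries are trained.

### 2.2. Neural Tangent Kernels

For $x,x'\in[0,1]^p$ and standard Gaussian $(w,b)\in\mathbb R^{p+1}$, put
$$\mathcal T=\mathbb E[\sigma(w^\top x+\beta b)\sigma(w^\top x'+\beta b)],\qquad \dot{\mathcal T}=\mathbb E[\dot\sigma(w^\top x+\beta b)\dot\sigma(w^\top x'+\beta b)].$$
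Let $\Sigma=x^\top x'+\beta^2$ and
$$Z=(2|x|^2+2\beta^2+\alpha^{-2})(2|x'|^2+2\beta^2+\alpha^{-2}),\qquad \Delta=Z-4\Sigma^2 .$$
The known closed forms read
$$\mathcal T=\frac14+\frac1{2\pi}\arcsin\frac{2\Sigma}{\sqrt Z},\qquad \dot{\mathcal T}=\frac1{\pi\sqrt\Delta}.\tag{1}$$
We write $\mathcal T_s,\dot{\mathcal T}_s$ for these functions with $p=1$, evaluated at feature $s$.

**Theorem 2.1** (Kanoh & Sugiyama (2023; 2024))**.** *As $M\to\infty$, the NTK converges to a sum over root-to-leaf paths. In the axis-aligned cases, a path with features $s_1,\dots,s_D$, listed with repetitions, contributes*
$$\underbrace{\sum_{i=1}^D\Sigma_{s_i}\dot{\mathcal T}_{s_i}\prod_{j\ne i}\mathcal T_{s_j}}_{\text{splits}}+\underbrace{\prod_{j=1}^D\mathcal T_{s_j}}_{\text{leaf}},\tag{2}$$
*where $\Sigma_s=x_sx_s'+\beta^2$ for AAA and $\Sigma_s=x^\top x'+\beta^2$ for AAI. In the oblique case, a path of length $D$ contributes $D\Sigma\dot{\mathcal T}\mathcal T^{D-1}+\mathcal T^D$, with $p=F$.*

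Mixing architectures adds their kernels. By an *ensemble* we therefore mean a fixed finite positive combination $\Theta$ of path kernels of one type, each with $D\ge1$.

Let $H$ be the Gram matrix of the training inputs $X=(x_1,\dots,x_N)$. With the initial output subtracted (Chizat et al., 2019), gradient flow on the mean squared error gives the infinite ensemble the prediction
$$\hat f_t(x)=\frac1N\,\Theta(x,X)\,\varphi_t(H/N)\,y,\qquad \varphi_t(z)=\frac{1-e^{-tz}}z,\quad\varphi_t(0)=t.\tag{3}$$

## 3. The Theory of Generalization of Axis-Aligned Trees

After fixing the statistical model (Section 3.1), we give the learning curve of axis-aligned ensembles (Section 3.2) and compare it with that of oblique ensembles (Section 3.3). The proofs are in Appendices A and B.

### 3.1. Setup on Data and Targets

The inputs are drawn independently from a distribution $P$ on $[0,1]^F$ whose density lies between two positive constants. The features may be dependent, and the density need not be continuous. The labels are $y_i=f(x_i)+\zeta_i$, where $f$ is bounded and measurable. The noise is i.i.d., independent of the inputs, and has mean zero and variance $\nu^2>0$. The *risk* is
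$$R(\alpha,t)=\mathbb E\|\hat f_t-f\|_{L^2(P)}^2 .$$

We allow polynomial hardness and training time, $1\le\alpha,t\le N^A$, for an arbitrary constant $A$. The *exponent* $r(f)$ of an ensemble is the supremum of all $r\ge0$ such that $R(\alpha_N,t_N)=O(N^{-r})$ for some polynomial tuning. The tuning may depend on $f$ and $P$.

Every finite ensemble of hard axis-aligned trees can be written, almost everywhere, as
$$f(x)=\sum_{(S,c)}v_{S,c}\prod_{s\in S}\mathbb 1[x_s>c_s].\tag{4}$$
The sum runs over finitely many distinct pairs $S\subseteq[F]$, $c\in(0,1)^S$, with $v_{S,c}\neq0$. The *order* $q$ of $f$ is the largest $|S|$ in (4). An axis-aligned ensemble *covers* $f$ if each $S$ in (4) is contained in the feature set of one of its paths. A single path with all $F$ features covers every such target.

### 3.2. The Learning Curve Induced by Axis-Aligned Soft Trees

**Theorem 3.1.** *Let $f$ be as in (4), of order $q\ge2$. Take an AAA or AAI ensemble that covers $f$, and let $k$ be the largest number of distinct features on one of its paths. Define*
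$$\mathcal E(\alpha,t)=\underbrace{\frac1\alpha}_{\text{softness}}+\underbrace{t^{-q/(2q-2)}}_{\text{early stopping}}+\underbrace{\frac{\alpha\min\{\sqrt t,\alpha^{k-1}\}}N}_{\text{noise}} .\tag{5}$$
*For every $A$, uniformly in $1\le\alpha,t\le N^A$,*
$$\min\{R(\alpha,t),1\}=N^{o(1)}\min\{\mathcal E(\alpha,t),1\}.\tag{6}$$
*Consequently,*
$$r(f)=\frac q{3q-1}>\frac13,$$
*and this exponent is attained by $\alpha=N^{q/(3q-1)}$ and $t=N^{(2q-2)/(3q-1)}$.*

The exponent has an informal explanation. The gradient of a leaf is a product of steps. The gradient of a split replaces one step by a bump of width $1/\alpha$, whose spectrum is flat up to frequency $\alpha$. A component with frequencies $n_1,\dots,n_k\le\alpha$ is thus learned at time $(\prod_sn_s/\max_sn_s)^2$, and its highest frequency costs nothing.

To approximate a corner of order $q$ within squared error $\epsilon$, one needs the frequencies with $\prod_sn_s\le1/\epsilon$. The most unbalanced of them forces $\alpha\ge1/\epsilon$, and the balanced one forces $\sqrt t\ge\epsilon^{-(q-1)/q}$. By then the ensemble has fitted $\alpha\sqrt t=\epsilon^{-(2-1/q)}$ components, each adding $1/N$ to the variance.

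### 3.3. Comparison with Oblique Soft Trees

The targets (4) are themselves aligned with the axes, so we make the comparison on a much larger class. Let $e_{m,n}(f)$ be the $L^2$ distance from $f$ to the functions that are polynomials of degree less than $m$ on each cell of the uniform grid with $n^F$ cells. The *smoothness* of $f$ is
$$\lambda(f)=\sup\{\lambda\ge0:\ e_{m,n}(f)=O(n^{-\lambda})\text{ as }n\to\infty,\text{ for some }m\}.$$

**Theorem 3.2.** *Let $f$ be any bounded measurable function with $\lambda=\lambda(f)\le1/2$.*

1. *Every oblique ensemble has $r(f)=2\lambda/(2\lambda+F)$.*
2. *Every AAA or AAI ensemble with a path containing all $F$ features has $r(f)\ge2\lambda/(2\lambda+F)$.*

**Corollary 3.3.** *Let $f$ be a finite ensemble of hard trees, axis-aligned or oblique, that is not constant almost everywhere. Then $\lambda(f)=1/2$, and every oblique ensemble has $r(f)=1/(F+1)$.*

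On irregular targets, therefore, the axis-aligned constraint need never lower the exponent, and it can raise it by a factor proportional to $F$. For the indicator of a box in the interior of $[0,1]^{10}$, the two exponents are $10/29$ and $1/11$.

An oblique ensemble of depth one has, up to a constant factor, the NTK of a two-layer perceptron with activation $\sigma$. Part 1 of Theorem 3.2 applies to that network as well.

## 4. Insights Derived from the Learning Curve

### 4.1. The Price of Training the Splits

The same initial model can be parameterized in another way. Use the decision function $\frac12+\frac12\operatorname{erf}(c)$, and draw the nonzero split weights and the biases with standard deviation $\alpha$. The gradient of each split parameter is then divided by $\alpha$, so the split term in (2) is multiplied by $\alpha^{-2}$. We call the result the *rescaled* ensemble.

**Proposition 4.1.** *Let $f$ be as in (4), of order $q\ge1$. For a rescaled AAA or AAI ensemble that covers $f$, Equation (6) holds with*
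$$\mathcal E(\alpha,t)=\frac1\alpha+\frac1{\sqrt t}+\frac{\min\{\sqrt t,\alpha^k\}}N .$$
*Consequently, $r(f)=1/2$.*

Since $q/(3q-1)\le2/5$ for $q\ge2$, the gain is polynomial for every covered target with an interaction. The exponent $1/2$ is also the classical limit of linear estimators over univariate functions of bounded variation (Donoho & Johnstone, 1998).

### 4.2. Hardness, Training Time, and Architecture

**Hardness.** By (5), no fixed $\alpha$ gives a polynomial rate in polynomial time. Neither does any $\alpha\ge N$. The benefit of the constraint appears between these two regimes.

**Training time.** If $t\ge\alpha^{2k-2}$, then (5) has the order of $1/\alpha+\alpha^k/N$, whose best exponent is $1/(k+1)$. For $k=F$ this is the oblique exponent, so long training erases the whole advantage.

**Architecture.** Once the target is covered, the exponent depends neither on the shape of the trees nor on the choice between AAA and AAI. Paths with more than $q$ features leave it unchanged, provided that training stops on time.

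## 5. Conclusion

We have determined the statistical effect of the axis-aligned constraint on infinite soft tree ensembles. On hard axis-aligned targets of order $q\ge2$, it changes the exponent from $1/(F+1)$ to $q/(3q-1)$, and a rescaling of the split parameters raises it to $1/2$. On every target of smoothness at most $1/2$, sufficiently deep axis-aligned trees have at least the exponent of oblique ones.

## A. Proof of Theorem 3.1

We write $a\lesssim b$ if $a\le Cb$ for large $N$. The constant may depend on $F,\beta,f,P,\nu,A$, the architecture, and fixed auxiliary parameters, but not on $N,\alpha,t$. We write $a\lessapprox b$ if $a\lesssim N^\varepsilon b$ for every $\varepsilon>0$.

Unmarked norms and inner products are those of Lebesgue $L^2$. The subscripts $P$ and $N$ refer to $P$ and to the empirical distribution. On the cube, $\|\cdot\|_P\asymp\|\cdot\|$. Kernels act as integral operators with respect to Lebesgue measure.

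### A.1. Risk Bounds for Gradient Flow

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, and put $\Theta_x=\Theta(x,\cdot)$. Let $\Gamma=\mathbb E[\Theta_x\otimes\Theta_x]$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and let $\hat\Gamma$ be its empirical version. Define
$$J(t)=\inf_{g\in\mathcal H}\Big(\|f-g\|^2+\frac{\|g\|_{\mathcal H}^2}t\Big),\qquad \Lambda(t)=\sup_{x,\ g\ne0}\frac{g(x)^2}{\|g\|_P^2+\|g\|_{\mathcal H}^2/t}.$$
Equation (1) gives $\Theta(x,x)\lesssim\alpha$, so $\Lambda(t)\lesssim\alpha t$.

Let $\bar f$ be the predictor (3) for noiseless labels. Then $R=\mathrm{Bias}+\mathrm{Var}$, where
$$\mathrm{Bias}=\mathbb E\|\bar f-f\|_P^2,\qquad\mathrm{Var}=\frac{\nu^2}N\,\mathbb E\operatorname{tr}\big(\Gamma\,\hat\Gamma\varphi_t(\hat\Gamma)^2\big).$$
For a function $v$, identified with its values on the sample, put $Q(v)=\langle v,\varphi_t(H/N)v\rangle_N$. The inequalities $te^{-2tz}\le\varphi_t(z)\le\min\{t,1/z\}$ give, for $g\in\mathcal H$,
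$$Q(v)\le t\|v\|_N^2,\quad Q(g)\le\|g\|_{\mathcal H}^2,\quad\|\bar f\|_{\mathcal H}^2\le Q(f),\quad t\|\bar f-f\|_N^2\le Q(f).\tag{A.1}$$
Since $Q$ is a nonnegative quadratic form,
$$Q(v)\le2\|g\|_{\mathcal H}^2+2Q(v-g)\le2\|g\|_{\mathcal H}^2+2t\|v-g\|_N^2.\tag{A.2}$$

Part (a) of the next lemma follows the usual operator argument (Caponnetto & De Vito, 2007). Part (b) uses a leave-one-out identity, as in Mourtada & Rosasco (2022).

**Lemma A.1.** *Fix $\delta>0$.*

*(a) If $\Lambda(t)\le N^{1-\delta}$, then $R\lesssim J(t)+(1+\Lambda(t))/N$.*

*(b) If $0<t'\le t$ and $\Lambda(t')\le N^{1-\delta}$, then $\mathrm{Var}\gtrsim(j/N)\min\{1,t'\mu_j\}^2$ for every $j$.*

*(c) Let $\Omega$ be an event on the inputs of probability at least $1/2$. Suppose that $\mathbb E[\mathbb 1_\Omega Q(v)]\lesssim\tau\|v\|^2$ uniformly over bounded measurable $v$. Then, for $\|\psi\|=1$,*
$$|\langle f,\psi\rangle|\lesssim\sqrt{\mathrm{Bias}}+\tau\,\|\Theta\psi\|\sqrt{J(\tau)} .$$
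*The hypothesis holds for every $\tau\ge t$.*

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent centered self-adjoint matrices with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq V$. For $u\ge\|V\|^{1/2}+b/3$,
$$\Pr\Big(\Big\|\sum_iY_i\Big\|>u\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).$$
It extends to trace-class operators by finite-dimensional projection.

Let $X_i=v_i\otimes v_i$ with $v_i=(\Gamma+1/t)^{-1/2}\Theta_{x_i}$. Under the hypothesis of (a), $\|v_i\|_{\mathcal H}^2\le\Lambda(t)\le b:=N^{1-\delta}$, and $\mathbb EX_i\preceq I$. Take $Y_i=X_i-\mathbb EX_i$, $u=N/4$, and $V=Nb(\mathbb EX_1+\Pi)$, where $\Pi$ is a rank-one projection. Outside an event of probability $O(Ne^{-cN^\delta})$,
$$\tfrac12(\Gamma+1/t)\preceq\hat\Gamma+1/t\preceq\tfrac32(\Gamma+1/t).\tag{A.3}$$
Because $\|X_1\|/N\le1/4$, the same holds for $\hat\Gamma'=\hat\Gamma-\Theta_{x_1}\otimes\Theta_{x_1}/N$.

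(a) When (A.3) holds, every $g\in\mathcal H$ satisfies
$$\|\bar f-g\|_P^2\le2\|\bar f-g\|_N^2+\frac2t\|\bar f-g\|_{\mathcal H}^2\lesssim\|f-g\|_N^2+\frac{\|g\|_{\mathcal H}^2}t,$$
by (A.1) and (A.2). This event thus contributes $O(J(t))$ to the bias. Since $z\varphi_t(z)^2\le2/(z+1/t)$, the trace in the variance is at most $4\operatorname{tr}\Gamma(\Gamma+1/t)^{-1}\le4\Lambda(t)$ on this event. On its complement, we use $\sup|\hat f_t|^2\lesssim\alpha t\|y\|_N^2$, which contributes $O(1/N)$.

(b) We have $\varphi_t(z)\ge\varphi_{t'}(z)\ge1/(z+1/t')$. Put $W=(\hat\Gamma'+1/t')^{-1}$. Exchangeability and the Sherman–Morrison formula give
$$\mathrm{Var}\ge\frac{\nu^2}N\mathbb E\big\|(\hat\Gamma+1/t')^{-1}\Theta_{x_1}\big\|_P^2=\frac{\nu^2}N\mathbb E\frac{\|W\Theta_{x_1}\|_P^2}{(1+\langle\Theta_{x_1},W\Theta_{x_1}\rangle_{\mathcal H}/N)^2}.$$
Restrict to the event (A.3) for $\hat\Gamma'$ and $t'$, which is independent of $x_1$. There the denominator is at most $9$. The mean of the numerator over $x_1$ is
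$$\operatorname{tr}\big[(\Gamma^{1/2}W\Gamma^{1/2})^2\big]\ge\frac49\sum_i\Big(\frac{t'\mu_i}{1+t'\mu_i}\Big)^2\ge\frac j9\min\{1,t'\mu_j\}^2.$$

(c) By (3), $\langle\bar f,\psi\rangle=\langle\Theta\psi,\varphi_t(H/N)f\rangle_N$, whose square is at most $Q(\Theta\psi)Q(f)$. The first inequality in (A.2) gives $\mathbb E[\mathbb 1_\Omega Q(f)]\lesssim\tau J(\tau)$. Now take the expectation over $\Omega$ of
$$|\langle f,\psi\rangle|\le\|f-\bar f\|+|\langle\bar f,\psi\rangle|$$
and apply the Cauchy–Schwarz inequality. The last assertion follows from (A.1). □

### A.2. Upper Estimates for the Kernel

On $[0,1]^p\times[0,1]^p$, let $\rho=1/\alpha+|x-x'|$. All derivatives in this subsection are in $x'$. We call a kernel $U$

- *regular* if $|U|\lesssim1$ and $|\partial^aU|\lesssim\rho^{1-|a|}$ for all multi-indices $a\ne0$;
- *singular* if $|\partial^aU|\lesssim\rho^{-1-|a|}$ for all $a$.

Since $\rho\lesssim1$, polynomials are regular and regular kernels are singular. By the Leibniz rule, multiplication by a regular kernel preserves both classes.

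**Lemma A.2.** *In every dimension, $\mathcal T$ is regular and $\dot{\mathcal T}$ is singular.*

*Proof.* With $z=x'-x$,
$$\Delta=\alpha^{-4}+2\alpha^{-2}(|x|^2+|x'|^2+2\beta^2)+4\beta^2|z|^2+4\big(|x|^2|z|^2-(x^\top z)^2\big).$$
Thus $\Delta\asymp\rho^2$ and $|\nabla\Delta|\lesssim\rho$. The second derivatives are bounded, and the higher ones vanish. The chain rule shows that $\Delta^{-1/2}$ is singular. Differentiating (1) gives
$$\nabla\mathcal T=\frac{2\Delta\nabla\Sigma-\Sigma\nabla\Delta}{2\pi Z}\,\Delta^{-1/2}.$$
Since $Z\ge4\beta^4$, the fraction is $O(\rho)$ and has bounded derivatives of every order. Hence $|\partial^a\nabla\mathcal T|\lesssim\rho^{-|a|}$. □

We say that $\psi$ is *$m$-oscillating at scale $h$* if it is supported on nonoverlapping cubes of side $h$ in $[0,1]^p$, and on each of them it is orthogonal to all polynomials of degree less than $m$. The next lemma adapts the vanishing-moment argument of Beylkin et al. (1991) and Alpert (1993).

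**Lemma A.3.** *Every singular kernel has operator norm $\lessapprox1$. Let $\kappa=1$ if $U$ is regular and $\kappa=-1$ if $U$ is singular. If $\psi$ is $m$-oscillating at scale $h$ and $m\ge p+2$, then*
$$\|U\psi\|\lessapprox h^{p+\kappa}\min\{1,\alpha h\}^{m-p-\kappa}\|\psi\|.$$

*Proof.* The first claim follows from Young's inequality, because $\int\rho^{-1}dx'\lesssim\log(2\alpha)$.

For the second, we may subtract a polynomial of degree less than $m$ from $U(x,\cdot)$ on each cube without changing $U\psi$. Suppose that $h\le1/\alpha$, or that $x$ is at distance at least $h$ from the cube. Then $\rho$ varies by a bounded factor on the cube, and the Taylor remainder is
$$O\big(h^m\max\{h,1/\alpha,|x-x'|\}^{\kappa-m}\big).$$
The integral of this majorant over $x-x'\in\mathbb R^p$ is $O(h^{p+\kappa}\min\{1,\alpha h\}^{m-p-\kappa})$.

In the remaining case, $h>1/\alpha$ and $|x-x'|\lesssim h$. For regular $U$ we subtract a constant, which leaves $O(h)$. For singular $U$ we subtract nothing, which leaves $O(1/\rho)$. Either majorant has integral $O(h^{p+\kappa}\log(2\alpha))$ over this range. Young's inequality completes the proof. □

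For the rest of Appendix A, $\Theta$ is an AAA or AAI kernel. After expanding $\Sigma_s$, it is a finite sum of tensor products of univariate kernels. In each product, one factor is singular and all the others are regular.

Let $\psi=\bigotimes_{s\in[F]}\psi_s$, where $\psi_s$ is $m$-oscillating at scale $h_s$ for $s$ in a set $S$, and $m\ge3$. Put $h_s=1$ for $s\notin S$, and $h=\min_sh_s$. Applying Lemma A.3 to each factor gives
$$\|\Theta\psi\|\lessapprox h^{-2}\Big(\prod_sh_s^2\Big)\min\{1,\alpha h\}^{m-2}\|\psi\|.\tag{A.4}$$
Moreover, $\Theta\psi=0$ if $|S|>k$, because the factor of a feature that is not on the path is $1$ or $x_sx_s'$. The operator norm of $\Theta$ is $\lessapprox1$.

**Lemma A.4.** *Let $d(t)=\alpha\min\{\sqrt t,\alpha^{k-1}\}$. Then $\Lambda(t)\lessapprox d(t)$ for $0<t\le N^A$.*

*Proof.* For $t\le1$ this follows from $\Lambda(t)\lesssim\alpha t$. Let $t\ge1$, and fix $\varepsilon>0$, a large $m$, and a point $x$.

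For each $s$, take nested dyadic intervals $I_{s,j}\ni x_s$ of length $2^{-j}$. Let $E_{s,j}$ be supported on $I_{s,j}$ and equal there to the polynomial that represents evaluation at $x_s$ on polynomials of degree less than $m$. By scaling, $|E_{s,j}|\lesssim2^j$.

Put $\psi_{s,0}=E_{s,0}$ and $\psi_{s,j}=E_{s,j}-E_{s,j-1}$ for $j\ge1$. The latter function is $m$-oscillating at scale $2^{1-j}$. For $\mathbf j\in\mathbb N_0^F$, let $\psi_{\mathbf j}=\bigotimes_s\psi_{s,j_s}$. Telescoping and the continuity of $g\in\mathcal H$ give
$$|g(x)|\le\sum_{\mathbf j}|\langle\psi_{\mathbf j},g\rangle|.$$

Write $|\mathbf j|=\sum_sj_s$, $n=2^{\max_sj_s}$, and $L=2^{|\mathbf j|}/n$, so that $\|\psi_{\mathbf j}\|^2\lesssim nL$. Suppose that $\|g\|_P^2+\|g\|_{\mathcal H}^2/t\le1$. The number $\langle\psi,g\rangle^2$ is at most $\|\psi\|^2\|g\|^2$ and at most $\langle\psi,\Theta\psi\rangle\|g\|_{\mathcal H}^2$. By (A.4),
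$$\langle\psi_{\mathbf j},g\rangle^2\lessapprox n\min\Big\{L,\ \frac tL\min\{1,\alpha/n\}^{m-2}\Big\}.\tag{A.5}$$
The term vanishes unless $\mathbf j$ has at most $k$ nonzero entries, in which case $L\le n^{k-1}$.

There are $O(\log^FN)$ indices with $n\le\alpha N^\varepsilon$. For each nonzero term among them, the right side of (A.5) is at most $n\min\{\sqrt t,n^{k-1}\}\le N^{k\varepsilon}d(t)$. For the other indices it is at most $\alpha t(\alpha/n)^{m-3}$, and the square roots of these bounds sum to $O(1)$ if $m$ is large. Since $\varepsilon$ is arbitrary, the claim follows. □

### A.3. Functions of Small Norm

Let $G_a(z)=a\pi^{-1/2}e^{-a^2z^2}$. Let $\mathcal G$ denote convolution in each variable with the probability density $\int_1^2G_{\alpha w}\,dw$. We write $\partial_S=\prod_{s\in S}\partial_{x_s}$.

**Lemma A.5.** *We have $\|1\|_{\mathcal H}\lesssim1$. Let the features in $S$ lie on one path, and let $s\in S$. Let $u(x_S)$ be bounded, measurable, supported in $[-1,3]^S$, and smooth in the variables other than $x_s$. Then*
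$$\|\mathcal Gu\|_{\mathcal H}\lesssim\|\partial_{S\setminus\{s\}}u\|.$$
*If $u$ is smooth in all variables, then $\|\mathcal Gu\|_{\mathcal H}\lesssim\|\partial_Su\|$, even when the split terms are removed from $\Theta$.*

*Proof.* Since $\mathbb E\sigma=1/2$, we have $\mathcal T\succeq1/4$ in the order of positive semidefinite kernels. Also $\Sigma_s\succeq\beta^2$. By the Schur product theorem, $\Theta$ dominates a constant multiple of each of
$$1,\qquad\dot{\mathcal T}_s\prod_{i\in S\setminus\{s\}}\mathcal T_i,\qquad\prod_{i\in S}\mathcal T_i .$$
The first and third need only the leaf terms. It suffices to bound norms for these three kernels. For a kernel $\mathbb E[\Phi(x)\Phi(x')]$ and a random coefficient $a$, the function $\mathbb E[a\Phi(x)]$ has squared norm at most $\mathbb Ea^2$.

At each node, change variables from $(w,b)$ to $(w,c)$ with $c=-\beta b/w$. The density of $(w,c)$ is bounded below on $[1,2]\times[-1,3]$. On this set,
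$$\dot\sigma(w(x-c))=w^{-1}G_{\alpha w}(x-c),\qquad\sigma(w(x-c))=\int_{-\infty}^{x-c}G_{\alpha w}.$$
Take $a$ to be $w_s\mathbb 1[w\in[1,2]^S]\,\partial_{S\setminus\{s\}}u(c)$ divided by the joint density. Integration by parts in $c_i$ for $i\ne s$ gives $\mathbb E[a\Phi]=\mathcal Gu$, and $\mathbb Ea^2\lesssim\|\partial_{S\setminus\{s\}}u\|^2$. For the last claim, use $\partial_Su$ and omit $w_s$. □

### A.4. Completion of the Proof

Put $\gamma=q/(2q-2)\le1$, and fix a small $\varepsilon>0$. Let $\eta$ be a smooth probability density supported in $[-1,1]$, and let $\eta_h=h^{-1}\eta(\cdot/h)$.

**Step 1: The upper bound.** On the cube, a nonconstant term of (4) is a multiple of $\chi=\bigotimes_{s\in S}\chi_s$, where $\chi_s=\mathbb 1_{(c_s,2)}$. We use a sparse-grid expansion (Smolyak, 1963). Put
$$u_{s,0}=\eta_1*\chi_s,\qquad u_{s,j}=(\eta_{2^{-j}}-\eta_{2^{1-j}})*\chi_s\quad(j\ge1).$$
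Then $\|u_{s,j}\|^2\lesssim2^{-j}$ and $\|u_{s,j}'\|^2\lesssim2^j$. Also $\chi=\sum_{\mathbf j}u_{\mathbf j}$ in $L^2$, where $u_{\mathbf j}=\bigotimes_su_{s,j_s}$.

Apply Lemma A.5 to $u_{\mathbf j}$, with $s$ chosen to maximize $j_s$:
$$\|\mathcal Gu_{\mathbf j}\|_{\mathcal H}^2\lesssim2^{|\mathbf j|-2\max_sj_s}\le2^{|\mathbf j|(1-2/q)}.$$
Let $g$ be the sum of $\mathcal Gu_{\mathbf j}$ over $2^{|\mathbf j|}\le t^\gamma$. Since $q\ge2$, we get $\|g\|_{\mathcal H}^2\lessapprox t^{\gamma(1-2/q)}=t^{1-\gamma}$. The sum of the omitted terms has squared norm $\lessapprox t^{-\gamma}$, and $\|\chi-\mathcal G\chi\|^2\lesssim1/\alpha$. Summing over (4) gives
$$J(t)\lessapprox\alpha^{-1}+t^{-\gamma}.\tag{A.6}$$
If $\mathcal E\le N^{-\varepsilon}$, Lemmas A.4 and A.1(a) yield $R\lessapprox\mathcal E$. Otherwise, $\min\{R,1\}\le N^\varepsilon\min\{\mathcal E,1\}$ holds trivially.

**Step 2: The bias.** Fix a term $(S,c)$ of (4) with $|S|=q$. Choose $\omega$ supported in $[-1,1]$, of norm one, orthogonal to the polynomials of degree less than $m$, and with $\int_0^1\omega\ne0$. It exists because a step is not a polynomial.

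Let $h_0>0$ be smaller than every gap between distinct numbers among $0$, $1$, and the thresholds of $f$. For $h_s\le h_0$, put
$$\psi(x)=\prod_{s\in S}h_s^{-1/2}\,\omega\big((x_s-c_s)/h_s\big).$$
Since $|S|$ is maximal, every other term of (4) is constant in some $x_s$, $s\in S$, on the support of $\psi$. Those terms are orthogonal to $\psi$. Hence $|\langle f,\psi\rangle|\asymp\prod_{s\in S}h_s^{1/2}$.

First take one $h_s$ equal to $N^{-\varepsilon}/\alpha$ and the others equal to $h_0$. By (A.4), $\|\Theta\psi\|\lessapprox N^{-\varepsilon(m-2)}$. For large $m$, Lemma A.1(c) with $\tau=t$ gives $\mathrm{Bias}\gtrsim N^{-\varepsilon}/\alpha$.

If $t^{-\gamma}\ge1/\alpha$, also take all $h_s=h$, where $h^{2q-2}=N^{-\varepsilon}/t$. By (A.4) and (A.6),
$$|\langle f,\psi\rangle|\asymp N^{-\varepsilon\gamma/2}t^{-\gamma/2},\qquad t\|\Theta\psi\|\sqrt{J(t)}\lessapprox N^{-\varepsilon}t^{-\gamma/2}.$$
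The second quantity is of smaller order than the first, so Lemma A.1(c) gives $\mathrm{Bias}\gtrsim N^{-\varepsilon}t^{-\gamma}$. In all cases,
$$\mathrm{Bias}\gtrsim N^{-\varepsilon}(\alpha^{-1}+t^{-\gamma}).\tag{A.7}$$
In particular, $R\gtrsim N^{-2\varepsilon}$ when $\alpha\le N^\varepsilon$.

**Step 3: The variance for $N^\varepsilon\le\alpha\le N^{1+\varepsilon}$.** Put $t'=t$ if $d(t)\le N^{1-\varepsilon}$. Otherwise choose $t'<t$ with $d(t')=N^{1-\varepsilon}$. In both cases, $t'\ge N^{-4\varepsilon}$ and $\Lambda(t')\le N^{1-\varepsilon/2}$. Let $L=\max\{1,d(t')/\alpha\}$. Then $L\le\alpha^{k-1}$ and $t'/L^2\ge N^{-4\varepsilon}$.

Take a path with a set $S$ of $k$ distinct features, and fix $s\in S$. For a small constant $c>0$, divide axis $s$ into $\lceil c\alpha\rceil$ equal intervals, and each other axis in $S$ into $\lceil cL^{1/(k-1)}\rceil$. Place a rescaled copy of a fixed smooth bump inside each cell. These bumps span a space of dimension $j\asymp\alpha L$, on which
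$$\|u-\mathcal Gu\|\le C\|\nabla u\|/\alpha\le\|u\|/2,\qquad\|\mathcal Gu\|_{\mathcal H}\lesssim L\|u\|.$$
The min–max principle gives $\mu_j\gtrsim L^{-2}$. By Lemma A.1(b),
$$\mathrm{Var}\gtrsim N^{-8\varepsilon}d(t')/N\ge N^{-9\varepsilon}\min\{d(t)/N,1\}.$$

**Step 4: The case $\alpha>N^{1+\varepsilon}$.** We show that $\mathrm{Bias}\gtrsim1$, by fitting the sample with a function concentrated on thin slabs. Let $\ell=N^{\varepsilon/2}/\alpha$, so that $N\ell\le N^{-\varepsilon/2}$. Let $\Omega$ be the event that all sample coordinates are at distance more than $2\ell$ from the thresholds of $f$. Its probability tends to one.

For a nonconstant term $(S,c)$ of (4), fix $s\in S$. Let $I(z)=\{i:|x_{i,s}-z|\le\ell\}$. When $I(z)$ is nonempty, put $h_a(z)=\frac12\min_{i\in I(z)}|x_{i,a}-c_a|$ for $a\in S\setminus\{s\}$. Define
$$u(x)=\mathbb 1[I(x_s)\ne\emptyset]\;\chi_s(x_s)\prod_{a\in S\setminus\{s\}}(\eta_{h_a(x_s)}*\chi_a)(x_a).$$
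For a constant term, use $u=\mathbb 1[I(x_s)\ne\emptyset]$ for any feature $s$ on a path.

On $\Omega$, the function $u$ is constant on the cube of radius $\ell$ around each $x_i$, and equals the value of the term's indicator at $x_i$. So $\mathcal Gu(x_i)$ differs from this value by $O(e^{-N^\varepsilon})$. Also on $\Omega$,
$$\|\partial_{S\setminus\{s\}}u\|^2\lesssim\int_{-1}^2\mathbb 1[I(z)\ne\emptyset]\prod_{a\in S\setminus\{s\}}\ \sum_{i\in I(z)}\frac1{\max\{\ell,|x_{i,a}-c_a|\}}\,dz .$$

Expand the product. Since the density is bounded, a summand involving $b$ distinct sample points has expectation $\lessapprox\ell^b$, and there are $O(N^b)$ such summands. The expectation of the integral is therefore $\lessapprox N\ell$. This also holds when the product is empty.

Lemma A.5 and (A.2) now give $\mathbb E[\mathbb 1_\Omega Q(f)]\lessapprox N^{-\varepsilon/2}$. Since $\Theta$ has operator norm $\lessapprox1$, we have $\|\bar f\|^2\lessapprox\|\bar f\|_{\mathcal H}^2\le Q(f)$. Thus $\|\bar f\|\to0$ in probability, and $\mathrm{Bias}\gtrsim1$.

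Since $\varepsilon$ is arbitrary, Steps 1–4 prove (6).

**Step 5: The exponent.** If $\mathcal E\le\epsilon\le1$, then $\alpha\ge1/\epsilon$ and $\sqrt t\ge\epsilon^{-(q-1)/q}$. As $k\ge q\ge2$, the third term of (5) forces $N\ge\epsilon^{-(3-1/q)}$. Hence $\mathcal E\ge N^{-q/(3q-1)}$ for every tuning. The stated tuning makes all three terms equal to this value. □

## B. Proofs of Theorem 3.2 and Corollary 3.3

In this appendix, $\Theta$ is an oblique kernel unless stated otherwise. By Lemma A.2, it is singular in dimension $F$.

### B.1. Two Lemmas on Oblique Trees

The first lemma uses the Radon representation of a function by ridge functions, as Ongie et al. (2020) do for ReLU networks.

**Lemma B.1.** *Let $u\in L^2(\mathbb R^F)$ be real, with Fourier transform supported in $|\xi|\le\alpha$. Put $|u|_*^2=\int|\xi|^{F-1}|\hat u|^2$. There is $g\in\mathcal H$, depending linearly on $u$, with*
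$$\|g\|_{\mathcal H}\lesssim|u|_*,\qquad\sup_{[0,1]^F}|g-u|\lesssim e^{-\alpha^2}|u|_* .$$

*Proof.* As in Lemma A.5, $\Theta$ dominates a multiple of $\dot{\mathcal T}$. Write $w=a\omega$ with $a>0$ and $|\omega|=1$, and put $c=-\beta b/a$. The random feature of $\dot{\mathcal T}$ is $a^{-1}G_{\alpha a}(\omega^\top x-c)$. The density of $(a,\omega,c)$ is bounded below for $1\le a\le2$ and $|c|\le\sqrt F+1$.

Fourier inversion in polar coordinates gives $u(x)=\int u_\omega(\omega^\top x)\,d\omega$, where $\hat u_\omega(z)$ is a constant multiple of $|z|^{F-1}\hat u(z\omega)$. For $1\le a\le2$ and $|z|\le\alpha$, we have $\hat G_{\alpha a}(z)\ge e^{-1/4}$. Hence $u_\omega=G_{\alpha a}*v_{a,\omega}$, and Plancherel's theorem gives $\int\|v_{a,\omega}\|^2d\omega\lesssim|u|_*^2$. Therefore
$$u(x)=\int_1^2\!\!\int\!\!\int_{\mathbb R}v_{a,\omega}(c)\,G_{\alpha a}(\omega^\top x-c)\,dc\,d\omega\,da .$$
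Define $g$ by restricting this integral to $|c|\le\sqrt F+1$. The norm bound follows as in Lemma A.5. On the omitted range $|\omega^\top x-c|\ge1$, so the Cauchy–Schwarz inequality bounds the error. □

The second lemma says that a very hard kernel has an effective training time of at most $N/\alpha$. The principle that a narrow spike in a kernel acts as a ridge penalty appears in Haas et al. (2023).

**Lemma B.2.** *Fix $\delta>0$. If $\alpha\ge N^{1/F+\delta}$, the hypothesis of Lemma A.1(c) holds for every $\tau\ge N/\alpha$.*

*Proof.* Let $\ell=N^{\delta/2}/\alpha$, so that $N\ell^F\le N^{-\delta}$. Let $\Omega$ be the event that every ball of radius $\ell$ contains at most $m_0$ sample points and that all pairwise distances exceed $N^{-2}$. It fails with probability $O(N(N\ell^F)^{m_0}+N^{2-2F})$, which tends to zero for a large constant $m_0$. We work on $\Omega$.

Take a real Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in the unit ball. Write $j\sim i$ if $j\ne i$ and $|x_j-x_i|\le\ell$. Put
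$$u_i(x)=\phi(\alpha(x-x_i))\prod_{j\sim i}\Big(1-\frac{(x-x_i)^\top(x_j-x_i)}{|x_j-x_i|^2}\Big),\qquad W_i^2=\prod_{j\sim i}\Big(1+\frac1{\alpha^2|x_j-x_i|^2}\Big).$$
The spectrum of $u_i$ lies in $|\xi|\le\alpha$. We have $u_i(x_i)=1$, and $u_i(x_j)=0$ for $j\sim i$. For every fixed $K$,
$$|u_i(x)|\lesssim W_i(1+\alpha|x-x_i|)^{-K},\qquad1\le W_i\lesssim N^{2m_0}.$$
All other values $u_i(x_j)$ are thus smaller than any power of $N$. For large $K$, we also have $\sum_i(1+\alpha|x-x_i|)^{-K}\le m_0+1$ for all $x$.

Given $v$, let $u=\sum_iv(x_i)u_i$. The Cauchy–Schwarz inequality gives $\|u\|^2\lesssim\alpha^{-F}\sum_iv(x_i)^2W_i^2$. Also $|u|_*^2\lesssim\alpha^{F-1}\|u\|^2$. Apply (A.2) with the function $g$ of Lemma B.1. Since $\alpha,t\le N^A$, the interpolation errors are absorbed, and
$$Q(v)\lesssim\alpha^{-1}\sum_iv(x_i)^2W_i^2 .$$
Finally, independence and $F\ge2$ give
$$\mathbb E[\mathbb 1_\Omega W_i^2\mid x_i]\le\Big(1+\frac C{\alpha^2}\int_{|z|\le\ell}\frac{dz}{\max\{N^{-2},|z|\}^2}\Big)^N\le\exp(C'N\ell^F\log N)\lesssim1 .$$
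Hence $\mathbb E[\mathbb 1_\Omega Q(v)]\lesssim(N/\alpha)\|v\|^2$. □

### B.2. Attaining the Exponent

There is nothing to prove if $\lambda=0$, since $R(1,1)=O(1)$. Otherwise, fix $0<\lambda_-<\lambda$ and extend $f$ by zero.

Differences of best approximations on dyadic grids give $f=\sum_{j\ge0}f_j$. Here $f_j$ is piecewise polynomial of bounded degree at scale $2^{-j}$, and $\|f_j\|\lesssim2^{-j\lambda_-}$. By scaling,
$$\|f_j(\cdot+z)-f_j\|^2\lesssim\min\{1,2^j|z|\}\|f_j\|^2 .$$
Since $\lambda_-<1/2$, summation gives
$$\|f(\cdot+z)-f\|\lesssim|z|^{\lambda_-}.\tag{B.1}$$

Averaging the square of (B.1) over $|z|\le1/n$ shows that $\int_{|\xi|>n}|\hat f|^2\lesssim n^{-2\lambda_-}$. Summing over dyadic shells then gives $\int_{|\xi|\le n}|\xi|^{F-1}|\hat f|^2\lesssim n^{F-1-2\lambda_-}$. Apply Lemma B.1 to the part of $f$ with frequencies at most $n$:
$$J(n^{F-1})\lesssim n^{-2\lambda_-}\qquad(1\le n\le\alpha).\tag{B.2}$$
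This bound also holds trivially for $\lambda_-=0$.

Take $\alpha=N^{1/(2\lambda_-+F)}$. For the oblique ensemble, let $t=\alpha^{F-1}$. Then $\Lambda(t)\lesssim\alpha^F$, and Lemma A.1(a) gives $R\lesssim\alpha^{-2\lambda_-}$.

For the axis-aligned ensemble, let $t=\alpha^{2F}$ and $g=\mathcal G(\eta_{1/\alpha}^{\otimes F}*f)$. By (B.1) and Lemma A.5, $\|f-g\|\lesssim\alpha^{-\lambda_-}$ and $\|g\|_{\mathcal H}\lesssim\alpha^{F-1}$. Lemma A.4 gives $\Lambda(t)\lessapprox\alpha^F$, so $R\lessapprox\alpha^{-2\lambda_-}$.

Letting $\lambda_-\uparrow\lambda$ proves $r(f)\ge2\lambda/(2\lambda+F)$ for both types of ensemble.

### B.3. Oblique Trees Cannot Do Better

Let $r=2\lambda/(2\lambda+F)$. Suppose that some polynomial tuning has $R\le N^{-r'}$ for all large $N$, with $r'>r$.

Choose $0<\delta<1/(F+1)$ with $(F+2)\delta<r'-r$. Choose $\lambda_-$ as in Section B.2, or $\lambda_-=0$ if $\lambda=0$, and choose $\lambda_+>\lambda$, so that $\lambda_+-\lambda_-\le\delta/4$. Finally, take $m$ large in terms of $A$, $F$, and $\delta$.

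There are infinitely many $n$ with $e_{m,n}(f)\ge n^{-\lambda_+}$. For such an $n$, let $\psi$ be the normalized residual of the best approximation. It is $m$-oscillating at scale $1/n$, and $\langle f,\psi\rangle\ge n^{-\lambda_+}$. Put
$$N=\lceil n^{2\lambda+F}\rceil,\qquad n_0=nN^{-\delta},\qquad\tau=n_0^{F-1}.$$
Then $n_0\to\infty$ and $\sqrt{\mathrm{Bias}}\le N^{-r'/2}=o(n^{-\lambda_+})$. Each of the following three cases is impossible for large $n$.

**Case 1: $\alpha<n_0$.** Lemma A.3 gives $\|\Theta\psi\|\lessapprox N^{-\delta(m-F+1)}$. Hence $t\|\Theta\psi\|\sqrt{J(t)}=o(n^{-\lambda_+})$, which contradicts Lemma A.1(c).

**Case 2: $\alpha\ge n_0$ and $\tau\le\min\{t,N/\alpha\}$.** Place smooth bumps in the cells of the grid with $j=\lceil cn_0\rceil^F$ cells, for a small constant $c$. For $u$ in their span, removing the frequencies above $n_0$ changes $u$ by at most $\|\nabla u\|/n_0\le\|u\|/4$. Lemma B.1 then gives $g$, linear in $u$, with $\|g\|\ge\|u\|/2$ and $\|g\|_{\mathcal H}^2\lesssim\tau\|u\|^2$. Thus $\mu_j\gtrsim1/\tau$.

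For $t'=N^{-\delta}\tau$ we have $\Lambda(t')\lesssim\alpha t'\le N^{1-\delta}$. Lemma A.1(b) yields
$$\mathrm{Var}\gtrsim N^{-2\delta}n_0^F/N\asymp N^{-r-(F+2)\delta},$$
which contradicts $R\le N^{-r'}$.

**Case 3: $\alpha\ge n_0$ and $\tau>\min\{t,N/\alpha\}$.** The hypothesis of Lemma A.1(c) holds for $\tau$. This is immediate if $\tau>t$. Otherwise $\alpha>N/\tau\ge N^{1/F+\delta}$, because $n\le N^{1/F}$, and Lemma B.2 applies. By Lemma A.3 and (B.2),
$$\tau\|\Theta\psi\|\sqrt{J(\tau)}\lessapprox N^{-\delta(F-1)}n_0^{-\lambda_-}\le N^{-\delta/2}n^{-\lambda_-}\le N^{-\delta/4}n^{-\lambda_+}.$$
This again contradicts Lemma A.1(c), and Theorem 3.2 is proved. □

### B.4. Proof of Corollary 3.3

The function $f$ is constant on the cells of a finite hyperplane arrangement. The hyperplanes meet $O(n^{F-1})$ grid cells, so $e_{1,n}(f)^2=O(1/n)$.

Conversely, there is a ball in which $f$ takes two different values on the two sides of one hyperplane. We claim that, for infinitely many $n$, this hyperplane divides at least a constant times $n^{F-1}$ grid cells in the ball into two parts of comparable volume.

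If the hyperplane is $\{x_s=c\}$, take those $n$ for which $nc$ is at distance at least $1/4$ from the integers. There are infinitely many, since $0<c<1$.

Otherwise its normal $w$ has two nonzero entries, one of which is $w_s$. Each grid column in direction $s$ that crosses the hyperplane well inside the ball contains a cell at whose center $|w^\top x-c|\le|w_s|/(2n)$. Over that cell, $w^\top x$ varies by $\|w\|_1/(2n)$ in each direction. Since $\|w\|_1>|w_s|$, the claim follows.

On each such cell, every polynomial of degree less than $m$ has squared error at least a constant times $n^{-F}$, by scaling and compactness. Thus $e_{m,n}(f)^2\ge c_m/n$ for infinitely many $n$, for every $m$. Hence $\lambda(f)=1/2$, and Theorem 3.2 applies. □

## C. Proof of Proposition 4.1

*Proof.* We follow Appendix A, now with $d(t)=\min\{\sqrt t,\alpha^k\}$.

The leaf terms have only regular factors. The split terms carry the factor $\alpha^{-2}$, and $(\alpha h)^{-2}\min\{1,\alpha h\}^2\le1$. Thus (A.4) improves to
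$$\|\Theta\psi\|\lessapprox\Big(\prod_sh_s^2\Big)\min\{1,\alpha h\}^{m-4}\|\psi\|.$$
The right side of (A.5) becomes
$$\min\big\{2^{|\mathbf j|},\ t2^{-|\mathbf j|}\min\{1,\alpha/n\}^{m-4}\big\}.$$
The nonzero terms have $2^{|\mathbf j|}\le n^k$, so the same summation gives $\Lambda(t)\lessapprox d(t)$ for $t\ge1$.

In Step 1, the last claim of Lemma A.5 gives $\|\mathcal Gu_{\mathbf j}\|_{\mathcal H}^2\lesssim2^{|\mathbf j|}$. Keeping the terms with $2^{|\mathbf j|}\le\sqrt t$ yields $J(t)\lessapprox\alpha^{-1}+t^{-1/2}$. The upper bound follows from Lemma A.1(a).

In Step 2, the first test function is unchanged. If $t^{-1/2}\ge1/\alpha$, take $h^{2q}=N^{-\varepsilon}/t$ for the second. Then
$$|\langle f,\psi\rangle|\asymp N^{-\varepsilon/4}t^{-1/4},\qquad t\|\Theta\psi\|\sqrt{J(t)}\lessapprox N^{-\varepsilon}t^{-1/4}.$$
Hence $\mathrm{Bias}\gtrsim N^{-\varepsilon}(\alpha^{-1}+t^{-1/2})$.

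In Step 3, let $\alpha\ge N^\varepsilon$, and choose $t'\in[1,t]$ with $d(t')=\min\{d(t),N^{1-\varepsilon}\}$. Divide each of the $k$ axes into $\lceil c\,d(t')^{1/k}\rceil$ intervals. The last claim of Lemma A.5 gives $\mu_j\gtrsim d(t')^{-2}\ge1/t'$ for some $j\asymp d(t')$. Hence $\mathrm{Var}\gtrsim d(t')/N$. This holds for all $N^\varepsilon\le\alpha\le N^A$, so Step 4 is not needed, and (6) follows.

Finally, $\mathcal E\le\epsilon\le1$ forces $d(t)\ge1/\epsilon$, and hence $N\ge\epsilon^{-2}$. The tuning $\alpha=\sqrt N$, $t=N$ gives $\mathcal E=3N^{-1/2}$. □

## D. Limitations

Our results concern the predictor (3), in which the number of trees has already been taken to infinity. They do not describe training outside this kernel regime, where nonlinear adaptation may give faster rates.

The dimension and the mixture of architectures are fixed as $N$ grows, and the factors $N^{o(1)}$ depend on them. The lower bounds cover deterministic polynomial tunings, including those that know the target, but not superpolynomial training times or hyperparameters selected from the sample.

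We do not determine the exponent for additive targets ($q=1$) under the original parameterization, and Theorem 3.2 makes no claim for targets smoother than a jump.
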